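\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\aX}{\mathrm{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lev}[1]{\langle #1\rangle}
\newcommand{\Sys}{\mathcal{S}}
\newcommand{\Col}{\mathcal{C}}
\newcommand{\bd}{\mathrm{bd}}
\newcommand{\sep}{\mathrm{sep}}

\title{Deciding the Satisfiability of Constraint LTL over\\ Linear Real Arithmetic up to Any Relative Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that satisfiability of Constraint LTL over linear real arithmetic, which is undecidable, can be decided up to any prescribed relative error.
Given a formula and a rational $\eps>0$, our procedure establishes either that the formula has no model, or that it has one when the coefficients of its constraints may be off by a factor in $[1-\eps,1+\eps]$ at each position.
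Variables and time are unbounded, liveness is allowed, and formulae may contain real parameters whose values never change.
As a consequence, linear systems whose delays lie between two positive bounds can be checked in the same sense against exact MITL specifications.
The problem becomes undecidable, for a fixed $\eps$, if variables can be multiplied or can be kept from one position to the next without error.
The proof rests on a rescaling theorem for min-plus automata. It gives no elementary complexity bound.
\end{abstract}

\section{Introduction}

Specifications of real-time systems speak about real quantities and about how they change from one event to the next.
Constraint LTL (CLTL)~\cite{DD07} expresses such requirements by adding to LTL constraints on the present and future values of variables.
Bersani, Rossi and San Pietro~\cite{BRS13} turned it into a practical intermediate language.
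They reduced Metric Interval Temporal Logic (MITL)~\cite{AFH96} to CLTL over clocks (CLTL-oc), solved the resulting formulae with an SMT solver, and named richer constraints as a goal for further work.

The natural target is linear real arithmetic.
It is already handled by the solver, and it describes piecewise-affine controllers, linear hybrid automata and timing parameters.
However, CLTL with arithmetic is undecidable~\cite{CC00}.
Even two clocks suffice for undecidability once their values at different positions can be compared (Theorem~\ref{th:limits}).

MITL itself suggests a way forward.
It is decidable because it gives up exact measurements, and the imprecision that matters is \emph{relative}: the number of clocks that~\cite{BRS13} spends on an interval $\langle a,b\rangle$ depends only on $b/(b-a)$.
We ask whether the same concession suffices for CLTL over all of linear real arithmetic.

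On bounded domains, imprecision is known to help.
Fr\"anzle~\cite{Fra99} and Asarin and Bouajjani~\cite{AB01} showed this for reachability, and Damm, Pinto and Ratschan~\cite{DPR07} for LTL; see~\cite{BB23} for a recent account.
Gao, Avigad and Clarke~\cite{GAC12} treated arithmetic sentences with bounded quantifiers, and we borrow from them the form of our answers.
These arguments use compactness.
For unbounded variables, the closest positive results concern a single linear map~\cite{DKM21,NT26} or a single conjunction of constraints~\cite{KOW26}, without Boolean or temporal structure.
There is also evidence in the other direction.
Several undecidability results survive perturbation~\cite{HR00}, and iterating one matrix under floating-point rounding is undecidable, because unbounded exponents act as counters~\cite{LOPS23}.

This paper answers the question positively.
Call an interpretation an \emph{$\eps$-model} if it satisfies the formula when every coefficient may have relative error $\eps$ each time a constraint is evaluated.
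We give an algorithm that, for every formula and every rational $\eps\in(0,1)$, correctly reports either that there is no model or that there is an $\eps$-model (Theorem~\ref{th:main}).
No bound is placed on the values, on their distance from zero, on their change in one step, or on time.
Exact satisfiability is therefore decided on every formula whose status survives some small error (Corollary~\ref{cor:robust}).
If delays lie between two positive bounds, a MITL specification can be added and is then treated without error (Corollary~\ref{cor:mitl}).
The error applies to every constraint, including $\aX x=x$.
This is necessary, and so is linearity (Theorem~\ref{th:limits}).

A finite abstraction cannot simply replace the variables, because there may be no $\omega$-regular language between the behaviors of the models and those of the $\eps$-models.
Instead, we take logarithms and obtain counters that drift slightly at every step and may also jump arbitrarily far.
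We prove that every finite run of such a system can be rebuilt at a different scale, and that the small values at its two ends can be rescaled independently of each other.
This yields witnesses of bounded size for infinite runs.
The tolerance in this part, which is proportional to length, is close to the one in Colcombet and Daviaud's approximate comparison of distance automata~\cite{CD13}.
They compare values of whole finite words, whereas we must control all factors of an infinite word at once, each at its own scale.
We also use two classical ideas, the decomposition of walks into cycles~\cite{Par66} and the pumping of one-counter runs by height~\cite{VP75}.

Sect.~\ref{sec:lang} introduces the logic and min-plus systems, and Sect.~\ref{sec:red} reduces the former to the latter.
Sect.~\ref{sec:resc} proves the rescaling theorem and settles formulae without parameters.
Sect.~\ref{sec:gen} adds parameters and MITL and proves the undecidability results.
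Sect.~\ref{sec:concl} lists what remains open.

\section{Languages}\label{sec:lang}

Fix finite sets $AP$ of propositions, $V$ of variables and $P$ of parameters.
A \emph{term} is the constant $1$, a parameter, or $\aX^jx$ with $x\in V$ and $j\ge0$.
A \emph{constraint} has the form
\begin{equation}\label{eq:atom}
a_1\alpha_1+\dots+a_n\alpha_n\sim0,
\end{equation}
where the $a_i$ are nonzero rationals, the $\alpha_i$ are terms, not necessarily distinct, and $\sim$ is $>$ or $\ge$.
An equation stands for two inequalities.
\emph{Formulae} are built from propositions and constraints with $\neg$, $\wedge$ and the LTL operators $\mathbf X,\mathbf Y,\mathbf U,\mathbf S$.

An interpretation $(\pi,\sigma)$ gives a set $\pi(t)\subseteq AP$ and real values $\sigma(t,x)$ for every position $t\in\Nat$, and one real value for every parameter.
At position $t$ the term $\aX^jx$ denotes $\sigma(t+j,x)$.
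A \emph{model} is an interpretation in which the formula holds at position $0$.
We assume that constraints occur only under an even number of negations.
This is no restriction, since $e>0$ is $\neg(-e\ge0)$ and $e\ge0$ is $\neg(-e>0)$.

For $0<\eps<1$, constraint \eqref{eq:atom} \emph{$\eps$-holds} at a position if
\[
\textstyle\sum_i a_i\alpha_i+\eps\sum_i|a_i\alpha_i|\sim0 .
\]
Equivalently, it holds after each $a_i$ is multiplied by some factor in $[1-\eps,1+\eps]$.
This is the componentwise backward error of numerical analysis~\cite{OP64}.
An \emph{$\eps$-model} is defined like a model, with ``$\eps$-holds'' in place of ``holds'' for constraints.
Tests such as $x=0$ and $x>0$ are unaffected.

Let $\phi^{\eps}$ (resp.\ $\phi^{-\eps}$) be obtained from $\phi$ by replacing each constraint with the disjunction (resp.\ conjunction) of its variants with coefficients $(1\pm\eps)a_i$.
The $\eps$-models of $\phi$ are the models of $\phi^\eps$.
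Errors compose: an $\eps'$-model of $\phi^\eps$ is an $(\eps+\eps'+\eps\eps')$-model of $\phi$.

As an example, let $\psi(x,y,p)$ be $x\ge1\wedge 2\aX x=x\wedge\aX y=4y\wedge(\mathbf Xp\vee\aX x<1)$, and consider
\begin{equation}\label{eq:ex}
x=1\wedge y=1\wedge p\wedge\mathbf G\bigl(p\Rightarrow\psi(x,y,p)\bigr)\wedge\mathbf G\bigl(\neg p\Rightarrow\psi(y,x,\neg p)\bigr).
\end{equation}
It has a model, in which $p$ changes whenever the variable being halved drops below $1$.
In every $\frac1{100}$-model, $p$ changes infinitely often and $xy$ grows exponentially.
A change at position $t$ is therefore followed by $\Omega(t)$ positions without change, and $\pi$ is not ultimately periodic.
Thus no $\omega$-regular language lies between the sequences $\pi$ of the models and those of the $\frac1{100}$-models.
In particular, a search for lasso-shaped models fails on \eqref{eq:ex}.

\medskip
A \emph{min-plus system} $\Sys$ consists of a B\"uchi automaton, whose nodes we call \emph{locations}, and a finite set $Q$ of \emph{states} with a distinguished state $o$.
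Each transition $a$ carries \emph{weights} $a[p,q]\in\Real\cup\{\infty\}$, for $p,q\in Q$.
A \emph{potential} for a finite or infinite path $a_1a_2\cdots$ is a sequence of vectors $z_0,z_1,\ldots\in\Real^Q$ such that
\[
z_t(o)=0,\qquad z_t(q)\le z_{t-1}(p)+a_t[p,q]\qquad\text{for all }t,p,q .
\]
A \emph{run} is an accepting infinite path with a potential.
The system $\Sys+\theta$ is obtained by adding $\theta$ to every weight.

A \emph{segment} $x\xrightarrow{u}y$ is a nonempty finite path $u$ that has a potential starting with $x$ and ending with $y$.
A \emph{thread} of a path is a sequence of states $\rho=q_s,\dots,q_t$, attached to consecutive positions $s<\dots<t$, whose weight $w(\rho)=\sum_{i=s+1}^ta_i[q_{i-1},q_i]$ is finite.
Its length is $|\rho|=t-s\ge1$.
Every potential satisfies $w(\rho)\ge z_t(q_t)-z_s(q_s)$.

\section{Reduction of CLTL to Min-Plus Systems}\label{sec:red}

Fix $\phi$ and a rational $\eps\in(0,1)$.
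We may assume that $\aX$ is not nested.
Indeed, $\aX^jx$ can be replaced with a new variable $x_j$, subject to $x_1=\aX x$ and $x_{i+1}=\aX x_i$ at all positions.
In an $\eps'$-model, $x_j$ and $\aX^jx$ have the same sign and differ by a factor of at most $((1+\eps')/(1-\eps'))^j$.
So it suffices to continue with a smaller tolerance.

Let $T$ be the number of terms $1$, $c\in P$, $x$ and $\aX x$.
Given a rational $\beta>1$ and an integer $K\ge1$, put $\omega=1/(2KT^2)$.
The \emph{logarithm} of a value $v$ is $\omega\log_\beta|v|$, or $0$ if $v=0$.
A \emph{cell} prescribes the sign of each term and, for some ordered pairs of distinct nonzero terms, one inequality $n_i-n_j\le\omega b$ between their logarithms, with $b$ an integer in $[-K,K]$.
To \emph{widen} a cell is to add $\omega$ to all these bounds.
A cell \emph{supports} a constraint if the constraint $\eps$-holds throughout the widened cell.
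This is decidable, being a statement of linear real arithmetic about the values.

\begin{lemma}\label{lem:cells}
One can compute $\beta$ and $K$ such that every vector $v$ of values of the terms lies in a cell that supports all constraints of $\phi$ true in $v$.
\end{lemma}
\begin{proof}
Take the signs of $v$.
Whenever $v_i,v_j\neq0$ and $r=\log_\beta|v_i/v_j|\le K$, take the inequality with $b=\max(-K,\lceil r\rceil)$.
Let $v'$ be in the widened cell, and let $\sum_ia_iv_i\sim0$ be a true constraint.
Choose a summand $j$ with $|v_j|$ maximal.
If $v_j=0$, all summands also vanish in $v'$.
Otherwise $v_i/|v_j|$ and $v'_i/|v'_j|$ differ by at most $\max(\beta^2-1,\beta^{1-K})$, for every summand $i$.
If this bound is small enough, then $\sum_ia_iv_i'>-\eps|a_jv'_j|$.
\end{proof}

Consider the sequences of cells $\Gamma_1\Gamma_2\cdots$ with two properties.
First, consecutive cells agree on the signs of the values that they share.
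Second, $\phi$ holds for some $\pi$ when a constraint is declared true at $t$ exactly if $\Gamma_{t+1}$ supports it.
These sequences are accepted by a computable B\"uchi automaton~\cite{LPZ85}.

We turn this automaton into a min-plus system $\Sys_\phi$.
Let $Q=\{-1,0,1\}^{V\cup P}$, and let $o$ be the zero vector.
The inequalities of a cell involve the vectors $n,n'\in\Real^{V\cup P}$ of current and next logarithms.
Here $n(c)$ and $n'(c)$ are the same unknown for $c\in P$, and the logarithm of $1$ is $0$.
For a transition $a$ that reads $\Gamma$, let $a[f,f']$ be the least sum of bounds of a set of inequalities of $\Gamma$ whose left-hand sides add up to the linear form $f'\cdot n'-f\cdot n$.
It is $\infty$ if there is no such set.
All finite weights are rationals in $[-\frac12,\frac12]$.

Let $e_c$ be the unit vector of $c\in P$, let $e_1=o$, and let $F$ be the set of states $e_{c'}-e_{c}$ for distinct $c,c'\in P\cup\{1\}$.
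The empty set of inequalities shows that $a[f,f]\le0$ for $f\in F$.
If there are no parameters, $F$ is empty.

\begin{lemma}\label{lem:red}
\begin{enumerate}
\item If $\phi$ has a model whose parameters have logarithms $\nu\in\Real^P$, then $\Sys_\phi$ has a run with $z_t(f)=f\cdot\nu$ for all $t$ and all $f\in F$.
\item Let $0\le\theta\le\omega/2$ and $\nu\in\Real^P$. Suppose that $\Sys_\phi+\theta$ has a run with $|z_t(f)-f\cdot\nu|\le\theta|f\cdot\nu|$ for all $t$ and all $f\in F$. Then $\phi$ has an $\eps$-model in which every nonzero parameter $c$ has logarithm $\nu(c)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) The cells given by Lemma~\ref{lem:cells} form an accepted sequence, because $\phi$ is monotone in its constraints.
Put $z_t(f)=f\cdot n_t$, where $n_t$ is the vector of logarithms at position $t$.

(2) It suffices to extend $\nu$ to a solution of all widened inequalities along the run, since signs and logarithms determine the values.
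Form a graph with vertices $(x,t)\in V\times\Nat$ and \emph{rigid} vertices $c\in P\cup\{1\}$, and put $\nu(1)=0$.
An inequality $n(v')-n(v)\le b$ of $\Gamma_t$ gives an arc from $v$ to $v'$, of \emph{index} $t$ and \emph{cost} $b+\omega$.

Consider a simple path or cycle whose inner vertices are not rigid.
The indices of its arcs form an interval $[s,t]$.
Suppose first that it is a cycle, or that it leads from a rigid $c$ to a rigid $c'$.
The left-hand sides of its arcs of index at most $i$ add up to $f_i\cdot n_i$ for some $f_i\in Q$, as the earlier vertices cancel.
So $\rho=f_{s-1},\dots,f_t$ is a thread from $o$ to $o$, or from $o$ to $e_{c'}-e_c$.
The cost is at least $w(\rho)+\omega|\rho|$, with weights taken in $\Sys_\phi$.
For $b=f_t\cdot\nu$, the potential gives
\[
w(\rho)+\theta|\rho|\ \ge\ b-\theta|b| .
\]
Since $|w(\rho)|\le|\rho|/2$ and $\theta\le\frac14$, this forces $b\le|\rho|$.
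If $b\ge-|\rho|$ we get $w(\rho)\ge b-2\theta|\rho|$, and otherwise $w(\rho)\ge b$ trivially.
Hence the cost is at least $b$, that is, at least $0$ for a cycle and at least $\nu(c')-\nu(c)$ for a path.

Suppose next that the two ends are fixed and distinct, and that one of them is not rigid.
Fix $s'$ beyond the positions of the non-rigid ends.
The graph has finitely many arcs of index at most $s'$.
The other arcs of the path, if any, give in the same way a thread from position $s'$ to a state of $F\cup\{o\}$.
The potential is bounded on these states, so the cost is bounded below, uniformly in the path.

Now split simple paths and cycles at their rigid vertices.
It follows that no cycle has negative cost, that all distances $\mathrm{dist}(v,v')$ exceed $-\infty$, and that $\mathrm{dist}(c,c')\ge\nu(c')-\nu(c)$.
Start from $\nu$ and treat the other vertices one at a time.
Give $v$ a real value between $\max_{v'}(n(v')-\mathrm{dist}(v,v'))$ and $\min_{v'}(n(v')+\mathrm{dist}(v',v))$, where $v'$ ranges over the vertices already treated.
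Such a value exists by the triangle inequality, and the result is a solution.
\end{proof}

\section{Rescaling of Runs}\label{sec:resc}

In this section systems have $m=|Q|$ states, and their finite weights lie in $[-1,1]$.
We fix a small rational $\eta>0$ and put $\lambda=1+\eta$.
Two kinds of constants appear.
Those hidden in $O(\cdot)$ are computable from $m$ alone, and $\eta$ is assumed to be small with respect to them.
\emph{Thresholds} are computable from $m$, $\eta$ and the number of locations.
Neither kind depends on the weights.
Every threshold $k$ is taken so large that $\lambda^{k-1}\ge1/\eta$.

\subsection{Levels and Similarity}

The \emph{level} of $a\in\Real$ is $\lev a=\lfloor\log_\lambda\max(1,|a|/\eta)\rfloor$.
For tuples of levels, write $\bar h\equiv_k\bar h'$ if, after an entry $0$ is appended to both, any two corresponding differences $h_i-h_j$ and $h'_i-h'_j$ are equal, or both at least $k$, or both at most $-k$.
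For tuples of lengths and potentials, $\equiv_k$ means that corresponding entries have the same sign ($-$, $0$ or $+$) and that the tuples of levels are related by $\equiv_k$.
This equivalence has finitely many classes for each size of tuple.
If $c\ge1$ and $c\equiv_kc'$, then $c'\ge\frac12$.

The usual \emph{extension property} of linear orders holds.
If two tuples are related by $\equiv_{2k}$, then an entry added to one can be matched by an entry added to the other, so that the results are related by $\equiv_k$.
A new level at distance less than $k$ from an old one is copied at the same offset.
Any other new level lies in a gap of length at least $2k$, or at least $k$ above the top, and is matched there.

\begin{lemma}\label{lem:ineq}
Let $c,c',c''\ge\frac12$, let $\gamma=O(1)$, and let $(c,a)\equiv_k(c',a')$.
\begin{enumerate}
\item If $a\ge\gamma c$ then $a'\ge(\gamma-O(\eta))c'$, and dually for $\le$. In particular, if $a=O(c)$ then $a'/c'=a/c+O(\eta)$.
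\item Let also $(c,b)\equiv_k(c'',b')$ with $c''=(1+O(\eta))c'$, and let $a$ or $b$ be $O(c)$. If $b-a\le\gamma c$ then $b'-a'\le(\gamma+O(\eta))c'$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $|\lev a-\lev c|<k$, then $a'/c'=\xi a/c+O(\eta)$ for some $\xi\in[\lambda^{-2},\lambda^2]$.
If $\lev a\le\lev c-k$, both ratios are at most $\eta$ in absolute value.
If $\lev a\ge\lev c+k$, both are at least $1/\eta$ in absolute value, with the same sign.
Each case gives (1).
For (2), say $b=O(c)$, and apply (1) to $b$ and to $a\ge(b/c-\gamma)c$.
\end{proof}

For a thread $\rho$ we write $w(\rho)\gtrsim b$ for $w(\rho)\ge b-O(\eta)|\rho|$.
Relative errors in $b$ can be \emph{absorbed}:
\begin{equation}\label{eq:absorb}
w(\rho)\gtrsim b-O(\eta)|b|\quad\text{implies}\quad w(\rho)\gtrsim b .
\end{equation}
Indeed, $|w(\rho)|\le|\rho|$, so either $b\le-|\rho|$ and the conclusion is trivial, or the premise gives $b=O(|\rho|)$.

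\subsection{Walks on Levels}

We will cut a segment into pieces and record the kind of each piece and the level of its length.
This gives a walk in a one-counter graph, which we rescale first.

Let $\Col$ be a finite set of \emph{colors}.
A graph $G$ on $\Col\times\Nat$ is \emph{$k$-uniform} if the presence of an edge $(\chi,h)\to(\chi',h')$ depends only on $\chi$, $\chi'$ and the $\equiv_k$-class of $(h,h')$.
The graph $G^J$ has the edge $(\chi,h)\to(\chi',h')$ if $G$ has an edge $(\chi,h^*)\to(\chi',h')$ with $|h^*-h|\le J$.
The \emph{mass} of a walk is the vector in $\Real^\Col$ to which every visit to $(\chi,h)$ contributes $\lambda^h$ in coordinate $\chi$.
Masses are measured in the $1$-norm.

\begin{lemma}\label{lem:walk}
From $|\Col|$, $k$ and $\eta$ one can compute $k^*$ with the following property.
Let a $k$-uniform graph $G$ have a walk from $(\chi,h)$ to $(\bar\chi,g)$ of mass $M$, where $\lambda^{H-1}\le\|M\|\le\lambda^{H+1}$.
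If $(H,h)\equiv_{k^*}(H',h')$ and $(H,g)\equiv_{k^*}(H',g')$, then $G^3$ has a walk from $(\chi,h')$ to $(\bar\chi,g')$ whose mass $M'$ satisfies
$\|\lambda^{-H'}M'-\lambda^{-H}M\|=O(\eta)$.
\end{lemma}
\begin{proof}
Put $A=|\Col|\lambda/\eta$.
Distinct vertices of level at most $f$ have total mass at most $A\lambda^f$.

\smallskip\noindent\emph{Links.}
An \emph{$f$-link} is a walk with at least one edge whose inner vertices have levels below $f$; a negative $f$ is read as $0$.
By erasing loops, we always take the inner vertices to be distinct.
We claim that for a computable $k_1$, if $G^1$ has an $f$-link from $(\chi_1,a)$ to $(\chi_2,b)$ and $(a,b,f)\equiv_{k_1}(a',b',f')$, then $G^3$ has an $f'$-link from $(\chi_1,a')$ to $(\chi_2,b')$.

The existence of the link in $G^1$ is a monadic second-order property of $a,b,f$ in $(\Nat,<)$.
By B\"uchi's theorem~\cite{Buc62}, it is recognized by a computable automaton reading the word in which $a,b,f$ are marked.
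So there is a computable $\Pi$ such that gaps of lengths $n\ge\Pi$ and $n+\Pi$ between consecutive elements of $\{0,a,b,f\}$ are interchangeable.
One $\Pi$ serves all of the finitely many $k$-uniform graphs.

Shorten each gap of $(a',b',f')$ that has length at least $k_1$, by less than $\Pi$, so that it is congruent modulo $\Pi$ to the corresponding gap of $(a,b,f)$.
The resulting triple has a link in $G^1$.
Reinsert the missing levels singly, at places more than $2k$ apart from each other and from $0$.
There is room for this if $k_1$ is large.
We obtain an increasing map $\iota:\Nat\to\Nat$.

An edge of the link from level $i$ to level $j$ comes from an edge of $G$ from $i^*$ to $j$, with $|i^*-i|\le1$.
If $|i^*-j|\ge k$, or if no level is inserted between them, then $(\iota(i^*),\iota(j))\equiv_k(i^*,j)$.
Otherwise exactly one level is inserted and both levels exceed $k$, so moving $\iota(i^*)$ by one restores the equivalence.
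As $|\iota(i^*)-\iota(i)|\le2$, the image of the link is a link of $G^3$.
This proves the claim.

\smallskip\noindent\emph{Crowns.}
Choose $D$ with $|\Col|(D+1)A\lambda^{-D}\le\eta$.
The \emph{crown} of a simple cycle with top level $f$ lists its vertices of level at least $f-D$, in cyclic order from a top vertex, with levels given relative to $f$.
Let $N$ be the number of possible crowns.
Let $\mu_\kappa$ be the mass of a crown $\kappa$, computed with the relative levels; then $\|\mu_\kappa\|\le A$.
If $\kappa$ is placed with its top at level $f$ and its vertices are joined cyclically by $(f-D)$-links, one round has mass
\begin{equation}\label{eq:round}
\lambda^f(\mu_\kappa+O(\eta)).
\end{equation}
Choose $B_0$ with $2(N+3)A^2\lambda^{-B_0}\le\eta$.

\smallskip\noindent\emph{An anchor.}
Call a vertex an \emph{anchor} if its level is at most $k$ or at least $H-B_0$.
Suppose that the walk has no anchor.
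Since $A\lambda^{H-B_0}<\lambda^{H-1}$, it repeats a vertex, so it contains a simple cycle.
Let $(\chi_0,h_0)$ be a lowest vertex of this cycle.
For $0\le i\le h_0-k$, the cycle lowered by $i$ levels is a cycle of $G$.
In $G^1$ we can start at $(\chi_0,h_0)$, follow the copies $i=1,\dots,h_0-k$, and return through the copies $i=h_0-k-1,\dots,0$.
This detour reaches level $k$.
By summing a geometric series, its mass is at most $2A^2\lambda^{H-B_0}\le\eta\lambda^H$.
So we may assume that the walk lies in $G^1$, has an anchor, and satisfies $\|M\|\le2\lambda^H$.

\smallskip\noindent\emph{Marks.}
Let $n(B)$ be the number of positions of the walk with level at least $H-B$.
Then $\sum_{B\ge0}n(B)\lambda^{-B}\le4/\eta$.
Hence some $B$ between $B_0$ and $B_0+4A/\eta^2$ has $A\,n(B)\lambda^{-B}\le\eta$.
Call these $n(B)\le\lambda^B$ positions \emph{high}.

The other positions form at most $n(B)+1$ stretches.
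Decompose each into a simple path and simple cycles.
The paths have total mass $O(\eta)\lambda^H$.
Let $W_\kappa$ be the sum of $\lambda^{f-H}$ over the cycles with crown $\kappa$, where $f$ is the top level of the cycle.
Then $\sum_\kappa W_\kappa\le2$, and by \eqref{eq:round}
\begin{equation}\label{eq:mass}
\textstyle\lambda^{-H}M=\lambda^{-H}M_{\rm high}+\sum_\kappa W_\kappa\mu_\kappa+O(\eta),
\end{equation}
where $M_{\rm high}$ is the mass of the high positions.
Mark the high positions, the first and last positions, and one anchor.
For each crown that occurs, choose a cycle with that crown and mark a visit to the first vertex of its crown.
The number of marks has a computable bound, and consecutive marks are joined by $(H-B)$-links.

\smallskip\noindent\emph{The new walk.}
Let $p$ be the level of the marked anchor.
Put $p'=p$ if $p\le k$, and $p'=p+H'-H$ otherwise.
Since $p$ is at bounded distance from $0$ or from $H$, we have both $(H,h,p)\equiv(H',h',p')$ and $(H,g,p)\equiv(H',g',p')$, with a bounded loss in the threshold.
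Extend the first equivalence to the levels of the marks before the anchor, and the second to those after it.
If $k^*$ is large, both results hold with threshold $k_1+B+2D+2$.

By the claim, all links between marks and all links within the chosen crowns now have counterparts in $G^3$.
High marks keep their distance from $H'$, and the other marks stay below $H'-B$.
Walk through the new marks in order.
At the mark of crown $\kappa$, with new level $f'$, insert $\lfloor W_\kappa\lambda^{H'-f'}\rfloor$ rounds.
The links between marks, the marks that are not high, and the rounding account for a mass of $O((n(B)+N+3)A\lambda^{H'-B})=O(\eta)\lambda^{H'}$.
By \eqref{eq:round}, $\lambda^{-H'}M'$ is thus also given by the right-hand side of \eqref{eq:mass}.
\end{proof}

\subsection{Elastic Segments}

A class of segments is \emph{elastic} if there is a threshold $k$ with the following property.
Let $x\xrightarrow uy$ be in the class, let $\ell=|u|$, and let
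\begin{equation}\label{eq:sim}
(\ell,x)\equiv_k(\ell',x'),\qquad(\ell,y)\equiv_k(\ell',y').
\end{equation}
Then there is a path $u'$ of length $(1+O(\eta))\ell'$, with the same first and last locations as $u$, whose threads $\rho$ satisfy:
\begin{itemize}
\item[(E1)] $w(\rho)\gtrsim0$ if $\rho$ leads from $o$ to $o$;
\item[(E2)] $w(\rho)\gtrsim-x'(p)$ if $\rho$ leads from $p$ at the left end to $o$;
\item[(E3)] $w(\rho)\gtrsim y'(q)$ if $\rho$ leads from $o$ to $q$ at the right end;
\item[(E4)] $w(\rho)\gtrsim\frac{\ell'}{\ell}(y(q)-x(p))$ if $\rho$ leads from $p$ at the left end to $q$ at the right end.
\end{itemize}
The visits to $o$ may be at any position, and $\ell'$ need not be an integer.
A union of two elastic classes is elastic.
Note that \eqref{eq:sim} never compares an entry of $x$ with an entry of $y$.
This expresses that a segment forgets values much smaller than its length.

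\begin{lemma}\label{lem:slip}
For an elastic class and a larger threshold, the conclusion still holds if the second condition in \eqref{eq:sim} is replaced with $(\ell,y)\equiv(\ell'',y')$, where $|\lev{\ell'}-\lev{\ell''}|\le3$.
\end{lemma}
\begin{proof}
Use the threshold $(m+1)(k+3)$, and let $e=\lev{\ell'}-\lev{\ell''}$.
If $e\ne0$, then $\lev{\ell''}$ is at least this threshold.
So the levels of $y'$ leave a gap of length at least $k+3$ in $[0,\lev{\ell''}]$.
Multiply the entries of $y'$ above this gap by $\lambda^e$.
The result $\tilde y$ satisfies $(\ell,y)\equiv_k(\ell',\tilde y)$.
By \eqref{eq:absorb}, (E3) for $\tilde y$ implies (E3) for $y'$.
\end{proof}

\begin{lemma}\label{lem:product}
The segments of length $1$ form an elastic class.
So do the concatenations $x\xrightarrow{u_1}z\xrightarrow{u_2}y$ of two segments from an elastic class.
\end{lemma}
\begin{proof}
If $\ell=1$, then $\ell'=1+O(\eta)$, and $u'=u$ works by Lemma~\ref{lem:ineq}(1).

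For a concatenation let $\ell_i=|u_i|$ and $\ell=\ell_1+\ell_2$.
We treat $\ell_1\le\ell_2$; the other case is symmetric.
Extend the first condition of \eqref{eq:sim} to
\[
(\ell,x,\ell_1,\ell_2,z)\equiv(\ell',x',\ell_1',\ell_2',z').
\]
The levels of $\ell$ and $\ell_2$ differ by at most $1+\log_\lambda2$.
For a large initial threshold, the second condition therefore gives $(\ell_2,y)\equiv(\ell'_2,y')$.
Take the paths $u'_1,u'_2$ given by elasticity, and put $u'=u'_1u'_2$.
Its length is as required, since $\ell'_i/\ell'=\ell_i/\ell+O(\eta)$.

Only threads that cross the junction need to be checked.
Let $\rho=\rho_1\rho_2$ cross it in state $r$.
\begin{itemize}
\item (E1): add (E3) for $\rho_1$ and (E2) for $\rho_2$.
\item (E2): by (E4) for $\rho_1$, we have $z(r)\le x(p)+\gamma_1\ell_1$ with $\gamma_1=w(\rho_1)/\ell'_1+O(\eta)$.
Lemma~\ref{lem:ineq}(1), with $c=\max(\ell_1,|x(p)|)$, gives $z'(r)\le x'(p)+w(\rho_1)+O(\eta)(\ell'_1+|x'(p)|)$.
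Add (E2) for $\rho_2$ and use \eqref{eq:absorb}.
\item (E3): here $|\rho|\ge\ell'/3$.
By (E3) for $\rho_1$ and Lemma~\ref{lem:ineq}(1), $z(r)\le(w(\rho_1)/\ell'+O(\eta))\ell$.
By (E4) for $\rho_2$, $y(q)\le z(r)+\gamma_2\ell_2$ with $\gamma_2=w(\rho_2)/\ell'_2+O(\eta)$.
So $y(q)\le(w(\rho)/\ell'+O(\eta))\ell$, whence $y'(q)\le w(\rho)+O(\eta)\ell'$.
\item (E4): with $\gamma_1,\gamma_2$ as above, $y(q)-x(p)\le\gamma_1\ell_1+\gamma_2\ell_2=(w(\rho)/\ell'+O(\eta))\ell$.\qedhere
\end{itemize}
\end{proof}

Each use of Lemma~\ref{lem:product} enlarges the constants, so long concatenations need more structure.
Consider pieces $z_{j-1}\xrightarrow{u_j}z_j$, for $j=1,\dots,n$, of lengths $\ell_j$ and total length $L$.
They form a \emph{chain} if at each junction $j=0,\dots,n$ every state $q$ has a \emph{band} $\bd_j(q)\in\{-m,\dots,m\}$, and every band $s$ has a \emph{center} $b_j(s)\in\Real$, such that:
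\begin{itemize}
\item[(C1)] $\bd_j(o)=0$, $b_j(0)=0$, and the \emph{velocities} $v_j(s)=(b_j(s)-b_{j-1}(s))/\ell_j$ lie in $[-1,1]$;
\item[(C2)] the \emph{offsets} $d_j(q)=z_j(q)-b_j(\bd_j(q))$ are $O(\ell_j)$ for $j\ge1$;
\item[(C3)] $z_j(q)-z_{i}(p)\ge4L$ whenever $\bd_j(q)>\bd_i(p)$.
\end{itemize}

\begin{lemma}\label{lem:chain}
The chains whose pieces belong to an elastic class form an elastic class.
\end{lemma}
\begin{proof}
Let $k$ be the threshold given by Lemma~\ref{lem:slip} for the pieces.
The color of piece $j$ consists of its first and last locations, the maps $\bd_{j-1}$ and $\bd_j$, its velocities rounded to multiples of $\eta$, and the $\equiv_k$-classes of $(\ell_j,z_{j-1},d_{j-1})$ and $(\ell_j,z_j,d_j)$.
The number of colors has a computable bound.

Let $k_1=4^mk$.
Define a $k_1$-uniform graph $G$ with an edge $(\chi,h)\to(\chi',h')$ whenever some pieces $j,j+1$ have colors $\chi,\chi'$ and $(\lev{\ell_j},\lev{\ell_{j+1}})\equiv_{k_1}(h,h')$.
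The chain gives a walk in $G$ to which Lemma~\ref{lem:walk} applies, with $H=\lev L$.

Suppose that $(L,z_0)\equiv(L',x')$ and $(L,z_n)\equiv(L',y')$ for a large threshold.
Extend the first equivalence to $\ell_1,d_0$, and the second to $\ell_n,d_n$.
Lemma~\ref{lem:walk} gives a walk $(\chi_i,h_i)$, $i=1,\dots,n'$, in $G^3$, whose end levels are those of the images of $\ell_1$ and $\ell_n$.
Put $\ell'_i=\eta\lambda^{h_i}$, and choose an old piece $j(i)$ of color $\chi_i$.
The estimate on masses gives
\begin{equation}\label{eq:drift}
\sum_i\ell'_i=(1+O(\eta))L',\qquad
\sum_i\ell'_i\,v_{j(i)}(s)=\frac{L'}L\bigl(b_n(s)-b_0(s)\bigr)+O(\eta)L'.
\end{equation}

Put $z'_0=x'$ and $z'_{n'}=y'$, and let $d'_0,d'_{n'}$ be the images of $d_0,d_n$.
The $i$-th edge of the new walk comes from some old junction.
Extend the equivalence that defines this edge to the $2m$ potentials and offsets at that junction, and call their images $z'_i,d'_i$.
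Since colors record $\equiv_k$-classes, for $j=j(i)$ we obtain
\[
(\ell_j,z_{j-1},d_{j-1})\equiv_k(\ell'_i,z'_{i-1},d'_{i-1}),\qquad
(\ell_j,z_j,d_j)\equiv_k(\ell''_i,z'_i,d'_i),
\]
with $\ell''_i$ at most three levels away from $\ell'_i$.
We match equal entries with equal entries, so that $d'_i(q)=z'_i(q)$ in band $0$.
Lemma~\ref{lem:slip} turns piece $j(i)$ into a path $u'_i$.
Consecutive colors agree on the shared location and bands.
Hence $u'=u'_1\cdots u'_{n'}$ is a path, with bands at its junctions, and its length is $(1+O(\eta))L'$.

Take a thread of one of the four kinds and cut it at the junctions.
Give band $0$ and potential $0$ to $o$ at every position.
The band cannot increase along a part.
Otherwise (C3), Lemma~\ref{lem:ineq}(1) and one of (E2)--(E4) would give that part a weight $\gtrsim3\ell'_i$, although its length is at most $2\ell'_i$.

If a part $\rho_i$ crosses $u'_i$ from $p$ to $q$, both in band $s$, then (E4), (C2) and Lemma~\ref{lem:ineq}(2) give
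\begin{equation}\label{eq:part}
w(\rho_i)\gtrsim\ell'_i\,v_{j(i)}(s)+d'_i(q)-d'_{i-1}(p).
\end{equation}
Together with (E1)--(E3), this shows that every part within band $0$ has weight $\gtrsim$ the difference of the new potentials at its ends.
For a thread that stays in band $0$ these bounds telescope, which proves (E1)--(E3) for it.
A thread that starts in a positive band has $x'(p)\ge3L'$, and one that ends in a negative band has $y'(q)\le-3L'$.
In these cases (E2) and (E3), respectively, are trivial.

It remains to prove (E4).
If the band decreases, then $z_n(q)-z_0(p)\le-4L$ and there is nothing to show.
If it is always $s$, then \eqref{eq:drift} and \eqref{eq:part} give
\[
d'_{n'}(q)-d'_0(p)\le\Bigl(\frac{w(\rho)}{L'}-\frac{b_n(s)-b_0(s)}L+O(\eta)\Bigr)L' .
\]
By Lemma~\ref{lem:ineq}(2), $(d_n(q)-d_0(p))/L$ is bounded by the expression in parentheses as well.
This is (E4).
\end{proof}

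\begin{lemma}\label{lem:all}
The class of all segments is elastic.
\end{lemma}
\begin{proof}
Given $x\xrightarrow uy$, choose $Z$ above all entries of some potential for it.
Put $z_0=x$, $z_{|u|}=y$, and for $0<t<|u|$ put
\begin{equation}\label{eq:greatest}
z_t(o)=0,\qquad z_t(q)=\min\bigl(Z,\ \min_p(z_{t-1}(p)+a_t[p,q])\bigr)\quad(q\ne o).
\end{equation}
This sequence dominates the given potential, so it is a potential too.
For $t<|u|$ let $U_t$ consist of $Z$ and the entries of $z_t$.
It contains $0$ and has at most $m+1$ elements.
For $t>0$, each element of $U_t$ is within distance $1$ of an element of $U_{t-1}$.

Let $\sep_r(t)$ be the largest $\Delta$ such that $0$ and some $r$ elements of $U_t$, with repetitions allowed, are at mutual distances at least $\Delta$.
Thus $\sep_0=\infty$ and $\sep_{m+1}=0$.
Put $C_{m+1}=1$ and $C_r=4C_{r+1}+12$.
Call the subsegment between positions $s<t$ \emph{$r$-wide} if
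\[
\sep_r(t-1)\ge C_r\,(t-1-s).
\]
We prove by downward induction on $r$ that the $r$-wide subsegments form an elastic class.
For $r=m+1$ they have length $1$.
For $r=0$ they include $u$ itself.

Consider an $r$-wide subsegment of length $\ell=t-s\ge2$, and put $t_0=s$.
Let $t_j$ be the least $\tau$ with $t_{j-1}<\tau<t$ and $\sep_{r+1}(\tau)<C_{r+1}(\tau-t_{j-1})$.
If there is none, put $t_j=t$ and stop.
By minimality, all the resulting pieces are $(r+1)$-wide.

Take $0$ and $r$ elements of $U_{t-1}$ that witness $r$-wideness.
They are at least $(2C_{r+1}+6)\ell$ apart.
Number them consecutively in increasing order, with number $0$ for the element $0$; these numbers are the bands.
Trace each nonzero one back to position $s$ through the sets $U_\tau$, by steps of at most $1$, and keep $0$ constant.
These trajectories give the centers, and unused bands get center $0$.
Centers of different bands in use differ by at least $(2C_{r+1}+4)\ell$, even at different positions.

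At an inner cut $t_j$, every entry of $z_{t_j}$ is at distance less than $C_{r+1}(t_j-t_{j-1})$ from one of these $r+1$ centers.
Otherwise $\sep_{r+1}(t_j)$ would be too large for a cut.
Assign the state to the band of that center.
Then (C1)--(C3) hold for the pieces other than the first and the last.
So the subsegment consists of at most two pieces, or of a piece, a chain and a piece.
Lemmas~\ref{lem:product} and~\ref{lem:chain} complete the induction.
\end{proof}

\begin{theorem}[Rescaling]\label{th:resc}
There are a constant $E$, computable from $m$, and a threshold $k$ with the following property.
Let $x\xrightarrow uy$ be a segment of $\Sys$ of length $\ell$, and let $\ell',x',y'$ satisfy \eqref{eq:sim}.
Suppose that $x'(p)/x(p)=y'(q)/y(q)=\ell'/\ell$ for all pairs $p,q$ with $|x(p)|\ge\ell$ and $|y(q)|\ge\ell$.
Then $\Sys+E\eta$ has a segment $x'\xrightarrow{u'}y'$ between the same locations, with $\ell'/2\le|u'|\le2\ell'$, that visits an accepting location if $u$ does.
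\end{theorem}
\begin{proof}
Add to the locations a bit that records a visit to an accepting location, and take $u'$ from Lemma~\ref{lem:all}.
In (E4) we may write $y'(q)-x'(p)$ on the right.
This follows from the hypothesis if $|x(p)|,|y(q)|\ge\ell$, and from Lemma~\ref{lem:ineq}(2) otherwise.
For a suitable $E$, the four bounds then hold in $\Sys+E\eta$ without error terms.

Define a sequence from $x'$ to $y'$ by \eqref{eq:greatest}, with these weights and with $Z$ very large.
Every inner entry at a state other than $o$ either comes from $Z$, and is very large, or is reached along a thread from the left end or from $o$.
So the four bounds give the inequalities required at $o$ and at the right end.
\end{proof}

\subsection{Correctness of the Decision Procedure}

\begin{lemma}\label{lem:decide}
Given $\Sys$, with finite weights rational and in $[-\frac12,\frac12]$, and a rational $\theta\in(0,1)$, one can effectively establish either that $\Sys$ has no run or that $\Sys+\theta$ has a run.
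\end{lemma}
\begin{proof}
By adding an initial transition with all weights $\infty$, we may assume that runs start with $z_0=0$.
Choose a small $\eta$ with $2E\eta\le\theta$.
Theorem~\ref{th:resc} applies to $\Sys$ and to $\Sys+E\eta$ with the same $k$.
Put $k'=2^mk$ and $R=\lambda^{k'+1}$.
A \emph{witness} is a pair of segments $0\xrightarrow ux\xrightarrow vy$ such that $uv$ is a path from the initial location, $v$ is a cycle through an accepting location, and
\[
x\equiv_ky,\qquad |v|\ge R\max(1,\|x\|_\infty).
\]
The extra hypothesis of Theorem~\ref{th:resc} is vacuous for both segments.

Suppose that $\Sys$ has a run.
Infinitely many of its positions share an accepting location and the $\equiv_k$-class of the potential.
Taking one of them after position $0$, and a much later one, gives a witness with $|v|\ge4R\max(1,\|x\|_\infty)$.
Choose $k''\ge k$ with $\eta\lambda^{k''-1}\ge4R$.
By shortening long gaps between levels, we find
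\[
(\ell'_1,\ell'_2,x',y')\equiv_{k''}(|u|,|v|,x,y)
\]
with all entries of the form $0$ or $\pm\eta\lambda^h$, where $0\le h\le(2m+2)k''$.
Then $\ell'_2\ge2R\max(1,\|x'\|_\infty)$.
By Theorem~\ref{th:resc}, $\Sys+E\eta$ has a witness with vectors $x',y'$ and lengths at most $2\ell'_1$ and $2\ell'_2$.
There are finitely many candidates of this size, and each can be checked by linear programming.
If none is a witness, we report that $\Sys$ has no run.

Suppose instead that $0\xrightarrow ux\xrightarrow vy$ is a witness in $\Sys+E\eta$, and let $\ell=|v|$.
Put $x_0=x$.
Given $x_i\equiv_kx$, choose $\ell'$ at least $k'$ levels above all entries of $x_i$.
Then $(\ell,x)\equiv_k(\ell',x_i)$.
Since $\ell\equiv_{k'}\ell'$, extension gives $x_{i+1}$ with $(\ell,y)\equiv_k(\ell',x_{i+1})$, and so $x_{i+1}\equiv_ky\equiv_kx$.
Theorem~\ref{th:resc} gives an accepting cycle $x_i\xrightarrow{v_i}x_{i+1}$ in $\Sys+2E\eta$.
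Hence $uv_0v_1\cdots$ is a run of $\Sys+\theta$.
\end{proof}

\begin{theorem}\label{th:nopar}
Given a formula $\phi$ without parameters and a rational $\eps\in(0,1)$, one can effectively establish either that $\phi$ has no model or that it has an $\eps$-model.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:decide} to $\Sys_\phi$ with $\theta=\omega/2$, and use Lemma~\ref{lem:red}, in which $F=\emptyset$.
\end{proof}

\subsection{Complexity}

The problem is at least as hard as LTL satisfiability, hence PSPACE-hard.
Our procedure is a bounded search, but its bound is very large.
The thresholds grow at least exponentially in each of the $m+1$ rounds of Lemma~\ref{lem:all}, and $m$ is exponential in the number of variables.
We therefore obtain no elementary upper bound.

\section{Generalized Procedure}\label{sec:gen}

\subsection{Parameters}

A parameter cannot be replaced with a variable satisfying $\aX x=x$, because such a variable may drift arbitrarily far in an $\eps$-model.
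We remove parameters one at a time, by contracting an entire run.

\begin{lemma}\label{lem:par}
Let $P\neq\emptyset$. From $\phi$ and $\eps$ one can compute $B$ such that, if $\phi$ has a model, then it has an $\eps$-model in which some parameter is $0$, or $1/B\le|c/c'|\le B$ for some distinct $c,c'\in P\cup\{1\}$.
\end{lemma}
\begin{proof}
Take the run of $\Sys_\phi$ and the vector $\nu$ from Lemma~\ref{lem:red}(1).
It suffices to obtain a computable bound on $\min_{f\in F}|f\cdot\nu|$.
Let $\ell$ be the integer part of this minimum.
Choose a small $\eta$ with $\theta=2E\eta\le\omega/2$, take $k$ from Theorem~\ref{th:resc}, and put $k'=2^mk$.
If $\lev\ell\le k'$, the given model will do.
Otherwise put $\Lambda=\lambda^{k'-\lev\ell}$ and $\ell'=\Lambda\ell$, so that $\lev{\ell'}=k'$.

Cut the run into blocks of length $\ell$.
Replace the potential $z$ at each cut with a vector $z'$ as follows.
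Entries with $|z(q)|\ge\ell$ are multiplied by $\Lambda$.
The others are matched by extension from $\ell\equiv_{k'}\ell'$.
The level of $\ell$ lies between the two groups, so $(\ell,z)\equiv_k(\ell',z')$.
Theorem~\ref{th:resc}, applied to every block, gives a run of $\Sys_\phi+E\eta$ whose blocks have length at most $2\ell'$.

Let $\nu'=\Lambda\nu$ and $f\in F$.
The new potential of $f$ equals $f\cdot\nu'$ at every cut.
Since $a[f,f]\le0$, it increases by at most $E\eta$ in each step.
Looking at the cuts on both sides of a position, we see that it always stays within $2E\eta\ell'\le\theta|f\cdot\nu'|$ of $f\cdot\nu'$.
Lemma~\ref{lem:red}(2) gives an $\eps$-model, and $\min_{f\in F}|f\cdot\nu'|\le2\ell'\le2\eta\lambda^{k'+1}$.
\end{proof}

\begin{theorem}\label{th:main}
There is an algorithm that, given a CLTL formula $\phi$ over linear real arithmetic, possibly with parameters, and a rational $\eps\in(0,1)$, terminates with one of the statements ``$\phi$ has no model'' and ``$\phi$ has an $\eps$-model''. The statement that it returns is true.
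\end{theorem}
\begin{proof}
We use induction on $|P|$, starting from Theorem~\ref{th:nopar}.
Apply Lemma~\ref{lem:par} with $\eps'=\eps/7$.
Choose a finite set of rationals that contains $0$ and approximates every number of absolute value in $[1/B,B]$ with relative error at most $\eps'/2$.
Form all formulae $\phi^{3\eps'}[c:=rc']$, where $r$ is in this set, $c\in P$, and $c'\in P\cup\{1\}$ is different from $c$.
In the substitution, zero summands are dropped and like terms are not merged.

These formulae have fewer parameters.
If $\phi$ has a model, then so does one of them, by Lemma~\ref{lem:par} and rounding.
An $\eps'$-model of any of them gives an $\eps$-model of $\phi$.
So it suffices to run the algorithm on each of them with tolerance $\eps'$.
\end{proof}

Call $\phi$ \emph{robust} if, for some $\eps\in(0,1)$, either $\phi^\eps$ has no model or $\phi^{-\eps}$ has a model.

\begin{corollary}\label{cor:robust}
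There is a procedure for exact satisfiability that never gives a wrong answer and terminates on every robust formula.
\end{corollary}
\begin{proof}
For $\eps=\frac12,\frac14,\dots$, apply Theorem~\ref{th:main} to $(\phi,\eps)$ and to $(\phi^{-\eps},\eps/2)$.
Answer ``no'' if the first call reports that there is no model.
Answer ``yes'' if the second reports an $\eps/2$-model.
Such an interpretation is a model of $\phi$, since $(1-\eps)(1+\eps/2)\le1\le(1+\eps)(1-\eps/2)$.
For a robust formula, one of these reports is forced when $\eps$ is small.
\end{proof}

\subsection{MITL Specifications}

Let a system be described by a formula $\psi$ with a variable $\delta$ for the delay between positions.
Fix rationals $0<\tau\le\tau'$.
An interpretation is \emph{timed} if $\tau\le\sigma(i,\delta)\le\tau'$ for all $i$.
Its \emph{signal} has value $\pi(i)$ on $[t_i,t_{i+1})$, where $t_i=\sum_{j<i}\sigma(j,\delta)$.
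To look for violations of a requirement, take $\varphi$ below to be its negation.

\begin{corollary}\label{cor:mitl}
Given $\psi$, $\tau$, $\tau'$, a MITL formula $\varphi$ over $AP$ and a rational $\eps\in(0,1)$, one can effectively establish either that no timed model of $\psi$ has a signal satisfying $\varphi$, or that some timed $\eps$-model of $\psi$ has a signal satisfying $\varphi$ exactly.
\end{corollary}
\begin{proof}
Partition $[\tau,\tau']$ into finitely many rational intervals of length at most $\eps'\tau$.
Consider the words $(\pi(0),J_0)(\pi(1),J_1)\cdots$, with $J_i$ among these intervals, for which some delays $\delta_i\in J_i$ give a signal satisfying $\varphi$.
They form a computable $\omega$-regular language.
Indeed, $\varphi$ has an equivalent timed automaton~\cite{AFH96}, one more clock checks $\delta_i\in J_i$, and the untimed language of a timed automaton is effectively $\omega$-regular~\cite{AD94}.

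Describe this language in LTL with additional propositions.
Conjoin the description with $\psi$ and with constraints stating that $\delta$ lies in the current interval $J_i$.
Apply Theorem~\ref{th:main} with tolerance $\eps'$.
If there is no model, the first alternative holds.
In an $\eps'$-model, replace the delays with delays $\delta_i\in J_i$ whose signal satisfies $\varphi$.
Each changes by a factor $1+O(\eps')$.
For $\eps'$ a small enough fraction of $\eps$, the result is a timed $\eps$-model of $\psi$.
\end{proof}

\subsection{Undecidable Extensions}

\begin{theorem}\label{th:limits}
\begin{enumerate}
\item Exact satisfiability is undecidable for CLTL over two clocks, with only $<$ and $=$, if terms $\aX^jx$ may be compared.
\item For $\eps=\frac1{100}$ there is no algorithm as in Theorem~\ref{th:main} if the logic is extended with either (a) summands that are products of two terms, or (b) atomic formulae $\aX x=x$ that are evaluated without error.
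\end{enumerate}
\end{theorem}

The comparisons in (1) are admitted by the grammar of~\cite[Sect.~2]{BRS13}.
The translation of MITL given there does not use them and is not affected.
(A next operator on clocks is also studied in~\cite{BRS14}; our statement concerns the definition in~\cite{BRS13}.)

\begin{proof}
We reduce from the halting problem of two-counter machines~\cite{Min67}, keeping the control state in propositions.

(1) Between consecutive positions, all clocks that are not reset grow by the same positive delay.
Hence
\[
x=0\wedge y=0\wedge\aX x=0\wedge\aX y>0\wedge\aX^2x=\aX y\wedge\aX^2y>0
\]
says that $(x,y)$ takes the values $(0,0),(0,v),(v,2v)$ for some $v>0$.
Encode a configuration by two such triples, with $v=2^n$ for a counter of value $n$.
At the middle position of a triple, the zero test is $y=1$.
Keeping, incrementing and decrementing the counter are $\aX^6y=y$, $\aX^6y=\aX y$ and $\aX^7y=y$, respectively.

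(2) Both extensions can run programs that multiply and compare numbers $N\ge100$ in the following approximate way.
Each operation changes the intended content of each register by a factor in $[\frac12,2]$.
A comparison is correct if the ratio of the two numbers is outside this interval.

In case (a), each operation takes one position.
In case (b), store $N$ as the value $2^N$.
Copying, halving, doubling and assigning $1$ then err by less than $0.03$ in the exponent, and so do comparisons.
Variables that are not assigned are kept exactly.
A loop that halves a copy of $2^N$ until it is at most $1$ makes between $N/1.1$ and $1.1N$ iterations.
Two nested loops of this kind, around one doubling, compute a product within a factor of $2$.

Represent a counter by two registers $A$ and $B$, both initially $2^M$.
If they have been squared $i$ and $j$ times, the counter has value $i-j\ge0$.
At each step of the machine, square both registers of both counters.
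Square $A$ once more for an increment, and $B$ once more for a decrement.
Only boundedly many operations separate two squarings of a register.
So the errors made between its $i$-th squaring and the next change $2^{-i}\log_2A$ by $O(2^{-i})$, and these changes have a bounded sum.
Thus at all times
\[
\log_2A=2^i(M+O(1)),\qquad\log_2B=2^j(M+O(1)),
\]
with constants independent of $M$.
For large $M$, the ratio $A^2/B^3$ is very small if $i=j$ and very large if $i>j$.
This gives a zero test that is correct in every $\eps$-model.
The formula stating that the program is executed and halts therefore has a model if the machine halts, and has no $\eps$-model otherwise.
\end{proof}

\section{Conclusions}\label{sec:concl}

Relative imprecision, which keeps the number of clocks for MITL finite, also makes CLTL over linear real arithmetic decidable in the sense of Theorem~\ref{th:main}.
A single $\eps$ is enough for all magnitudes and for infinite time.
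Values may be stored exactly if they never change, but not if they can be rewritten.

As in bounded satisfiability checking, the procedure searches for a prefix and a cycle.
The difference is that the cycle is rescaled at each repetition, and Formula~\eqref{eq:ex} shows that plain repetition does not suffice.
Whether such witnesses can be found efficiently with SMT solvers remains to be seen.
The exact complexity is open, and so is the corresponding synthesis problem.
We have also left open whether Corollary~\ref{cor:mitl} holds without the bounds on delays.

\end{document}
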